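\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Var}{{\rm Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent Proof.\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The exact concentration of infinitely divisible distributions up to one standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For $c>0$, let $T(c)$ be the infimum of $P\{|X-E[X]|\le c\sqrt{\Var(X)}\}$ over all infinitely divisible real random variables $X$ with finite positive variance, and define $T_0(c)$ in the same way with a strict inequality. Zhang, Hu and Sun proved that $T(1)\ge T_0(1)>0$ and that $T(c)=0$ for $c<\frac{\sqrt2}{2}$. We determine both functions on the whole interval $(0,1]$. They vanish for $c\le\frac{\sqrt2}{2}$, and
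$$
T(c)=T_0(c)=(2-c^{-2})\,e^{-(3-c^{-2})/2},\ \ \ \ \tfrac{\sqrt2}{2}<c\le 1.
$$
In the latter range, the distribution attaining $T_0(c)$ is unique up to affine maps. It is compound Poisson with jumps in $\{1,2\}$. The endpoint of the formula gives $T(1)=T_0(1)=e^{-1}$.
\end{abstract}

\section{Introduction}

The infinitely divisible distributions on $\mathbb{R}$ are those which have convolution roots of every order. Equivalently, they are the one-dimensional marginals of L\'evy processes (cf. \cite{Sato}). This paper is about the mass that such a distribution must place near its mean. Chebyshev's inequality says nothing within one standard deviation, so any lower bound on this scale has to come from the structure of the distribution.

Sun, Hu and Sun \cite{SHS} showed that many classical continuous infinitely divisible distributions put at least as much mass within one standard deviation of the mean as the normal distribution. Hu, Hu, Huang and Li \cite{HHHL} considered an arbitrary number of standard deviations for the Laplace and Student families. For weighted Rademacher sums, the one standard deviation problem is Tomaszewski's conjecture, proved by Keller and Klein \cite{KK}. A one-sided relative is Feige's conjecture on sums of nonnegative variables, which was recently proved in \cite{FHW,NW}.

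The class of all infinitely divisible distributions was studied by Zhang, Hu and Sun \cite{ZHS}. As in their paper, $\I$ stands for the infinitely divisible random variables with finite variance and $\I_0$ for the nondegenerate ones among them. For $c>0$, define
\begin{align*}
T(c)&:=\inf_{X\in\I}P\left\{|X-E[X]|\le c\sqrt{\Var(X)}\right\},\\
T_0(c)&:=\inf_{X\in\I_0}P\left\{|X-E[X]|< c\sqrt{\Var(X)}\right\}.
\end{align*}
The numbers $T(1)$ and $T_0(1)$ are called $P_{\I}$ and $P_{\I_0}$ in \cite{ZHS}. The main result there, \cite[Theorem 2.1]{ZHS}, states that $P_{\I}\ge P_{\I_0}>0$ and that the second infimum is attained. Its proof is by compactness and gives no numerical bound. The same paper shows that $P_{\I_0}\le e^{-1}$, $P_{\I}<0.4658$ and $T(c)=0$ for $c<\frac{\sqrt2}{2}$, and it asks for the values of $P_{\I}$ and $P_{\I_0}$. These results do not decide whether $T(c)$ is positive for any $c<1$.

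The following Hermite distributions (cf. \cite{Kemp}) turn out to govern the whole range $\frac{\sqrt2}{2}<c\le1$.

\begin{exa}\label{exa}
Let $\frac{\sqrt2}{2}<c\le1$ and $w=2-c^{-2}$. Put $X=N_w+2N'_{(1-w)/2}$, where $N_w$ and $N'_{(1-w)/2}$ are independent Poisson random variables with the indicated means. Then $E[X]=1$ and $\Var(X)=2-w=c^{-2}$. Hence,
$$
P\left\{|X-E[X]|<c\sqrt{\Var(X)}\right\}=P\{X=1\}=we^{-(1+w)/2}.
$$
For $c=0.8$ this is about $0.213$.
\end{exa}

In Section 2, we show that no member of $\I_0$ has a smaller probability than this example, and that only its affine images have the same probability (see Theorem \ref{main}). This gives $T$ and $T_0$ on $(0,1]$. In particular, the concentration phenomenon of \cite{ZHS} holds exactly for $c>\frac{\sqrt2}{2}$, and $P_{\I}=P_{\I_0}=e^{-1}$. The proof starts from the compactness argument of \cite{ZHS} and adds a first order condition at the minimizer, which controls the jumps of one sign.

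Sections 3 and 4 treat the distributions satisfying that condition. In Section 3, we bound the two tail probabilities by truncated first moments (see Propositions \ref{lower} and \ref{upper}). In Section 4, we bound these moments by the central probability (see Proposition \ref{moment}). All three estimates come from the covariance identity for infinitely divisible distributions \cite{AH,HPS}. For the upper tail we adapt an idea of Ling \cite[Section 4.4]{Ling}, who combines that identity with Laplace transforms on a half-line to compare jumps in $(0,1]$ with unit jumps. Some elementary calculations are collected in the Appendix. No step needs a computer.

We do not determine $T(c)$ or $T_0(c)$ for $c>1$. In what follows, $N_\lambda$ and $N'_{\lambda'}$ are independent Poisson random variables with means $\lambda,\lambda'\ge0$, and $x^{\pm}=\max\{\pm x,0\}$.

\section{$T(c)=T_0(c)=(2-c^{-2})^+e^{-(3-c^{-2})/2}$ for $c\le1$}

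\begin{thm}\label{main}
Let $\frac{\sqrt2}{2}<c\le1$ and $w=2-c^{-2}$. Then every $X\in\I_0$ satisfies
\begin{equation}\label{ineq}
P\left\{|X-E[X]|<c\sqrt{\Var(X)}\right\}\ge we^{-(1+w)/2}.
\end{equation}
Equality holds if and only if $X$ is distributed as $a_1(N_w+2N'_{(1-w)/2})+a_2$ for some $a_1\ne0$ and $a_2\in\mathbb{R}$. Moreover,
\begin{equation}\label{profile}
T(c)=T_0(c)=(2-c^{-2})^+e^{-(3-c^{-2})/2}\ \ \ \ \mbox{for all } 0<c\le1.
\end{equation}
\end{thm}

It is convenient to fix the interval $(-1,1)$ and let the variance vary. Define
$$
F(v):=\begin{cases}e^{-1+\frac49(1-v)},&0\le v\le1,\\ (2-v)^+e^{-(3-v)/2},&v>1,\end{cases}
\qquad
\gamma(v):=\begin{cases}\frac49,&0<v\le1,\\ \frac1{2-v}-\frac12,&1<v<2.\end{cases}
$$
The function $F$ is continuous, strictly decreasing on $[0,2]$ and zero on $[2,\infty)$. Its left derivative at $v\in(0,2)$ is $-\gamma(v)F(v)$, and $\gamma$ is nondecreasing. The values of $F$ on $[0,1)$ are auxiliary. They allow us to lower the variance when $v=1$.

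Let $X\in\I$ have mean $0$, variance $v\in(0,2)$ and L\'evy measure $\nu$. We call $X$ \emph{oriented} if, for $\nu$-a.e. $y<0$,
\begin{equation}\label{orient}
\gamma(v)y^2\le1\ \ \ \ \mbox{and}\ \ \ \ P\{|X+y|<1\}\le\left(1-\gamma(v)y^2\right)P\{|X|<1\}.
\end{equation}

\begin{pro}\label{key}
If $X$ is oriented, then $P\{|X|<1\}\ge F(v)$. In the case of equality, $X+1$ is compound Poisson, $\nu$ is carried by $[1,2]$ and $\int y\,\nu(dy)=1$.
\end{pro}

This proposition is proved in Sections 3 and 4. We first deduce the theorem from it.

\medskip
\noindent Proof of Theorem \ref{main}.\ \ For $X\in\I$ with mean $0$, define
$$
J(X):=P\{|X|<1\}-F(\Var(X)).
$$

\noindent{\it Step 1:} Suppose that $X$ minimizes $J$, that $J(X)\le0$ and that $v=\Var(X)<2$. We show that $X$ or $-X$ is oriented.

Since $F(0)<1$, we have $v>0$. Set $g(y)=P\{|X+y|<1\}$, $p=g(0)$ and
$$
B=\left\{y\ne0:\ g(y)-p+\gamma(v)F(v)y^2>0\right\}.
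$$
Assume that $\nu$ charges both $B\cap(0,\infty)$ and $B\cap(-\infty,0)$. Restrict $\nu$ to a compact subset of positive measure in each of these sets, and multiply the two restrictions by suitable constants in $(0,1]$. This gives a nonzero finite measure $\pi\le\nu$ on $B$ with $\int y\,\pi(dy)=0$.

For $s\in(0,1)$, we may write $X=X_s+V_s$ in distribution with independent summands, where $V_s$ is compound Poisson with L\'evy measure $s\pi$. Then $X_s\in\I$ has mean $0$ and variance $v-s\int y^2\pi(dy)$. The function $g_s(y)=P\{|X_s+y|<1\}$ satisfies $|g_s-g|\le s\pi(\mathbb{R})$. Conditioning on the number of jumps of $V_s$, we get
\begin{align*}
p&=g_s(0)+s\int\left(g_s(y)-g_s(0)\right)\pi(dy)+O(s^2)\\
&=g_s(0)+s\int(g(y)-p)\,\pi(dy)+O(s^2).
\end{align*}
Hence,
$$
J(X_s)=J(X)-s\int\left(g(y)-p+\gamma(v)F(v)y^2\right)\pi(dy)+o(s),
$$
which is less than $J(X)$ for small $s$. This is impossible. Thus, after replacing $X$ by $-X$ if necessary,
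$$
0\le g(y)\le p-\gamma(v)F(v)y^2\ \ \ \ \mbox{for $\nu$-a.e. } y<0.
$$
Since $p\le F(v)$ and $F(v)>0$, both parts of (\ref{orient}) follow.

\medskip
\noindent{\it Step 2:} We show that $J\ge0$. Suppose that $\inf J<0$, and take a minimizing sequence $\{X_n\}$ with $J(X_n)<0$. Then $\Var(X_n)<2$. As in \cite{ZHS}, we pass to a subsequence along which the variances converge and $X_n$ converges in distribution to some $X$. The limit is infinitely divisible by \cite[Lemma 7.8]{Sato}, and it has mean $0$ by uniform integrability. Also,
$$
\Var(X)\le\lim_{n\to\infty}\Var(X_n),\ \ \ \ P\{|X|<1\}\le\liminf_{n\to\infty}P\{|X_n|<1\}.
$$
As $F$ is continuous and nonincreasing, $J(X)=\inf J<0$. In particular, $\Var(X)<2$. By Step 1, this contradicts Proposition \ref{key}. Therefore $J\ge0$, and (\ref{ineq}) follows by centering $X$ and scaling it to variance $v=c^{-2}=2-w$.

\medskip
\noindent{\it Step 3:} Suppose that equality holds in (\ref{ineq}), and normalize $X$ in the same way. Then $J(X)=0=\inf J$. By Step 1 and Proposition \ref{key}, after a possible change of sign, $X+1$ is compound Poisson with jumps in $[1,2]$, $\int y\,\nu(dy)=1$ and $\int y^2\nu(dy)=2-w$. The event $\{|X|<1\}$ occurs exactly when there is one jump and its size is less than $2$. Its probability is therefore $\nu([1,2))e^{-\nu([1,2])}$. Note that
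$$
\nu([1,2))\ge\int y(2-y)\,\nu(dy)=w,\ \ \ \ \nu([1,2])\le\int\frac{y(3-y)}2\,\nu(dy)=\frac{1+w}2.
$$
Both must be equalities, and the second one forces $\nu((1,2))=0$. Hence $\nu(\{1\})=w$ and $\nu(\{2\})=\frac{1-w}2$. The converse is Example \ref{exa}.

\medskip
\noindent{\it Step 4:} We now know $T_0$ on $(\frac{\sqrt2}2,1]$. Since $0\le T_0(c)\le T(c)\le T_0(c')$ for $c<c'$, letting $c'\downarrow\max\{c,\frac{\sqrt2}2\}$ gives (\ref{profile}) for $c<1$. For $c=1$, take $X=N_{1-s}+\frac12N'_{2s}$ with $0<s<1$. It has mean $1$ and variance $1-\frac s2<1$. Thus,
$$
T(1)\le P\{0<X<2\}\le P\{N_{1-s}=1\}+2s,
$$
and the right side tends to $e^{-1}=T_0(1)$ as $s\downarrow0$.\epf

\section{Lower tail and upper tail}

In this section and the next, $X$ is oriented, with variance $v$, Gaussian variance $a\ge0$ and L\'evy measure $\nu$. We write $\gamma=\gamma(v)$ and $K(dy)=a\delta_0(dy)+y^2\nu(dy)$, so that $K(\mathbb{R})=v$. Define
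$$
p=P\{|X|<1\},\ \ \ \ q_\pm=P\{\pm X\ge1\},\ \ \ \ D_\pm=E[|X|;\pm X\ge1],
$$
$$
m_\pm=E[X^\pm;|X|<1],\ \ \ \ C=\int_{(-\infty,0)}P\{1\le X<1-y\}\,K(dy).
$$

\subsection{Decomposition of the L\'evy measure}

For a function $h$, set
$$
G_yh(x)=\frac{h(x)-h(x+y)}y\ \ (y\ne0),\ \ \ \ G_0h(x)=-h'(x).
$$
The covariance identity (see \cite[Theorem 3.1 and Remark 3.1(i)]{AH}) states that
\begin{equation}\label{cov}
E[Xh(X)]+\int E[G_yh(X)]\,K(dy)=0
\end{equation}
for every bounded Lipschitz function $h$. The value $y=0$ matters only when $a>0$, and then $X$ has a density. So the bounds on $G_0h(x)$ below are needed, and asserted, only for Lebesgue-a.e. $x$.

Call $h$ \emph{admissible} if it is a bounded Lipschitz function plus a nonnegative multiple of $1_{(-1,\infty)}$. For such $h$, the left side of (\ref{cov}) is finite and nonnegative, with $h'$ the a.e. derivative. To see this, apply (\ref{cov}) to $h_n(x)=\min\{1,n(x+1)^+\}$. These functions converge everywhere to $1_{(-1,\infty)}$ and satisfy $-G_yh_n\ge0$. Dropping the term $y=0$ and using Fatou's lemma gives the claim.

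The centered variable of Example \ref{exa} consists of positive jumps and the drift $-1$. We split off a similar part of $X$. Let $\mu(dy)=y\,\nu(dy)$ on $(0,\infty)$ and
$$
\tau=\inf\{s\ge0:\ \mu((s,\infty))\le1\}.
$$
Then $\mu((\tau,\infty))\le1$, and $\mu([\tau,\infty))\ge1$ if $\tau>0$. Let $Z$ be independent of $X$, with a distribution that agrees with $\mu$ on $(\tau,\infty)$ and has its remaining mass at $\tau$. Whether or not $\tau=0$, we have
$$
K(dy)=y\,P\{Z\in dy\}+K_0(dy),
$$
where $K_0$ is a nonnegative measure on $(-\infty,\tau]$. Consequently, for admissible $h$,
\begin{equation}\label{stein}
E\left[(1+X)h(X)-h(X+Z)\right]+\int E[G_yh(X)]\,K_0(dy)\ge0,
\end{equation}
with equality if $h$ is Lipschitz.

Note that $\tau\le E[Z]\le v<2$. Put $Y=\min\{Z,2\}\ge\tau$ and $\eta=(1-Y)^+$. We use the following parameters:
$$
\xi=K_0(\mathbb{R}),\ \ \ \ v_*=E[Y]+\xi\in(0,v],
$$
$$
w=\min\{2-v_*,1\},\ \ \ \ t=1-w,\ \ \ \ r=(1-v_*)^+,
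$$
$$
\ve=E[\eta],\ \ \ \ \alpha=P\{Y\le1\},\ \ \ \ W_0=E[\min\{1,2-Y\}],\ \ \ \ \Delta=W_0-w.
$$
For the centered variable of Example \ref{exa}, $w$ has its earlier meaning and $\xi=\ve=r=\Delta=0$. In general, $W_0>0$ because $E[Y]<2$, and
\begin{equation}\label{rel}
\ve\le\alpha\le W_0\le1,\ \ \ \ W_0+\ve=w+r+\xi,\ \ \ \ E[(Y-1)^+]=t-\Delta.
\end{equation}
Both sides of the middle identity equal $2-E[Y]$. Thus $\Delta=\xi+r-\ve\le t$. Since $r=0$ whenever $w<1$, we obtain
\begin{equation}\label{cases}
\begin{aligned}
\Delta>0\ &\Longrightarrow\ w<1,\ \ r=0,\ \ \xi=\ve+\Delta;\\
w=1\ &\Longrightarrow\ \Delta\le0,\ \ \xi+r\le\ve.
\end{aligned}
\end{equation}
Finally, $\gamma\ge\gamma(v_*)\ge\frac4{9w}$, and $\gamma>\frac12$ if $w<1$. By (\ref{orient}), $K_0$ is carried by $[-\frac32,\tau]$, and by $[-\sqrt2,\tau]$ if $w<1$.

\subsection{Lower tail}

\begin{pro}\label{lower}
We have $q_-\le\left(1-\frac27w\Delta^+\right)D_-$.
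\end{pro}

\pf Let $U=D_--q_-=E[(X+1)^-]\ge0$. We may assume that $\Delta>0$, so that $w<1$ and $\xi\ge\Delta$. Define $j=0$ on $(-1,\infty)$ and
$$
j(-1-s)=\tau+\min\{s,\sqrt2\},\ \ \ \ s\ge0.
$$
The function $-j$ is admissible. Since $Z\ge\tau$, we have $j(-1-s+Z)\le s$. Hence (\ref{stein}) gives
$$
\int E[G_yj(X)]\,K_0(dy)\le E\left[-(1+X)j(X)+j(X+Z)\right]\le(\tau+\sqrt2+1)U.
$$

As $j$ is nonincreasing, $G_yj\ge0$. Let $x=-1-s$ with $0\le s<\sqrt2$. Then $G_yj(x)$ equals $1$ for $0\le y\le s$, and it equals $\frac{\tau+s}y\ge1$ for $s<y\le\tau$. For $-\sqrt2\le y<0$, it equals $\min\{1,\frac{\sqrt2-s}{|y|}\}\ge1-\frac s{\sqrt2}$. Therefore,
$$
(\tau+\sqrt2+1)U\ge\xi\,E\left[\Big(1-\frac{(X+1)^-}{\sqrt2}\Big)^+;X\le-1\right]\ge\Delta\Big(D_--U-\frac U{\sqrt2}\Big).
$$
Using $\tau+\Delta\le v_*=1+t$ and $\Delta\le t$, we conclude that
$$
\Delta D_-\le(2+\sqrt2)\Big(1+\frac t2\Big)U\le\frac7{2w}\,U.
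$$
\epf

\subsection{Upper tail}\label{secupper}

For $x\ge0$, define
$$
\phi(x)=\int_0^1u^x\exp\left\{w(1-u)+\frac t2(1-u^2)\right\}du,\ \ \ \ b(x)=\phi(x)-\phi(x+1).
$$
Write $\phi_1=\phi(1)$, $b_1=b(1)$ and $b_2=b(2)$. The integral shows that $\phi$ is convex and that $\phi(x)$, $b(x)$ and $b(x)-b(x+1)$ are positive and decreasing. The next lemma is proved in the Appendix. Its first identity is a compound Poisson Stein equation (cf. \cite{BCL}) for Example \ref{exa}.

\begin{lem}\label{phi}
We have
\begin{gather}
(1+x)\phi(x)=1+\phi(x+1)-tb(x+1),\label{rec}\\
1+w+\phi_1-wtb_1=e^{(1+w)/2},\label{norm}\\
\phi_1>0.648,\ \ \ \ b_1<0.282,\ \ \ \ b_1-b_2<0.155,\label{num}\\
\phi_1+b_1\le\tfrac35\left(1+\phi_1-\tfrac27wt\right).\label{num2}
\end{gather}
\end{lem}

\begin{pro}\label{upper}
Let $\beta=b_1r+(b_1-b_2)\Delta^-$. Then
$$
q_+\le(\phi_1+\beta)D_++b_1(1-\alpha)m_-+b_1C-b_1(t-\Delta)p.
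$$
\end{pro}

\pf The function $h(x)=\phi(\max\{x,1\})$ is bounded, Lipschitz and nonincreasing. By (\ref{stein}), $E[R(X)]=0$, where
$$
R(x)=(1+x)h(x)-E[h(x+Z)]+\int G_yh(x)\,K_0(dy).
$$

\noindent(i) Let $x\ge1$. By monotonicity and convexity,
$$
\phi(x+Z)\le\phi(x+Y)\le\phi(x+1)+\eta\,b(x)-(Y-1)^+b(x+1).
$$
Together with (\ref{rel}) and (\ref{rec}), this gives
$$
(1+x)h(x)-E[h(x+Z)]\ge1-\ve b(x)-\Delta b(x+1).
$$
Convexity also gives $G_yh(x)\ge b(x)$ for $1-x\le y\le1$, and $G_yh(x)\ge b(x+1)$ for $1<y\le2$. For $y<1-x$, we use $G_yh(x)\ge0\ge b(x)-b_1$.

If $\tau\le1$, these bounds and $\xi-\ve=\Delta-r$ yield
$$
R(x)+b_1K((-\infty,1-x))\ge1-rb(x)+\Delta\left(b(x)-b(x+1)\right)\ge1-\beta.
$$
If $\tau>1$, then $\ve=r=0$ and $\Delta=\xi$. In this case the same left side is at least $1-\Delta b(x+1)+\xi b(x+1)=1$.

\medskip
\noindent(ii) Let $x<1$. Since $G_yh\ge0$ and $\phi_1-h(1+s)\ge b_1\min\{s^+,1\}$ for all $s$,
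$$
R(x)\ge\phi_1x+b_1E\left[\min\{(x+Y-1)^+,1\}\right]\ge\phi_1x.
$$
On $\{Y>1\}$, the minimum is at least $Y-1-x^-$. Thus, for $|x|<1$, we also have
$$
R(x)\ge\phi_1x+b_1\left(t-\Delta-(1-\alpha)x^-\right).
$$

Note that $E[X;X<1]=-D_+$ and $E[K((-\infty,1-X));X\ge1]=C$. By (i) and (ii),
$$
0\ge(1-\beta)q_+-b_1C-\phi_1D_++b_1(t-\Delta)p-b_1(1-\alpha)m_-.
$$
It remains to use $\beta q_+\le\beta D_+$.\epf

\section{Truncated first moments and central probability}

\subsection{Truncated first moments}\label{secmoment}

\begin{pro}\label{moment}
There is a number $W$ with $0<W\le\min\{w+r+\xi,\,2-\frac34w\}$ such that
$$
H:=D_-+\frac35m_--\frac38m_++\frac15C\le\left(\frac1w-\frac{r+\ve/10}W\right)p.
$$
\end{pro}

\pf {\it Step 1:} We choose the test function. Set
$$
\rho=\frac\alpha{W_0},\ \ \ \ \kappa=\frac{3-2\rho-\rho^2}5,\ \ \ \ \theta=1-\kappa w,\ \ \ \ \sigma=\frac34(1-\kappa)w.
$$
Then $\ve\le\rho\le1$, $0\le\kappa\le\frac35$, $\frac25\le1-\kappa\le\theta\le1$, and
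\begin{equation}\label{par}
0\le\theta-\sigma\le1-\frac34w,\ \ \ \ \frac{1-\kappa}4=\frac1{10}+\frac\rho{10}+\frac{\rho^2}{20}.
\end{equation}
Let $k(x)=1-\theta x$ on $[-1,0]$ and $k(x)=(1-x)^+$ on $[0,\infty)$. Define
$$
L=\min\{k(\tau-1),\,1+\theta-\sigma\},\ \ \ \ h(x)=\begin{cases}L,&x\le-1,\\ k(x),&x>-1.\end{cases}
$$
Since $L\le k(-1)$, the function $h$ is admissible. Put $W=E[\min\{k(Y-1),L\}]$. As $Y\ge\tau$ and $k$ is nonincreasing,
$$
W=E[\min\{k(Y-1),\,1+\theta-\sigma\}]=W_0+E[\min\{\theta\eta,\,\theta-\sigma\}].
$$
Hence $W_0\le W\le W_0+\theta\ve$ and $W\le L$. By (\ref{rel}) and (\ref{par}), $W$ satisfies the stated bounds. Define
$$
\Lambda=E\left[\kappa\eta+(1-\kappa)\left(\eta-\tfrac14\right)^+\right].
$$
Because $\theta\ge(1-\kappa)w$, we have
$$
W_0+\ve-W=E\left[\kappa w\eta+(\sigma-\theta(1-\eta))^+\right]\le w\Lambda.
$$
By (\ref{rel}), it follows that
\begin{equation}\label{Wlow}
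1+\frac\xi w-\Lambda\le\frac Ww-r.
\end{equation}

\noindent{\it Step 2:} Let $S(x)=(1+x)h(x)-E[h(x+Z)]$. We show that
\begin{equation}\label{top}
E[S(X)]\le-W\Big(D_-+\frac35m_--\frac38m_+\Big)+\Big(1-\Lambda-\frac\ve{10}+\frac{t\xi}4\Big)p.
\end{equation}
For $x\ge1$, $S(x)=0$. For $x\le-1$, we have $h(x+Z)\ge\min\{k(Y-1),L\}$, so that $S(x)\le(1+x)L-W\le Wx$. It is therefore enough to prove that
\begin{equation}\label{inside}
S(x)+W\Big(\frac35x^--\frac38x^+\Big)\le1-\Lambda-\frac\ve{10}+\frac{t\xi}4,\ \ \ \ |x|<1.
\end{equation}

\noindent(i) Let $0\le x<1$. Then $S(x)=1-x^2-E[(\eta-x)^+]$. Put $\zeta=1-\frac23\rho$. We have
$$
\zeta\alpha=\zeta\rho W_0\le\frac38W,\ \ \ \ \zeta-\kappa=\frac25-\frac{4\rho}{15}+\frac{\rho^2}5\ge\frac1{10},\ \ \ \ \frac{1-\kappa}4\ge\frac1{10}+\frac{\rho^2}9.
$$
Since $0\le\eta\le1$, the last two inequalities give
\begin{align*}
x^2+(\eta-x)^++\zeta x&\ge\max\Big\{\zeta\eta,\ \eta-\frac{\rho^2}9\Big\}\\
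&\ge\frac\eta{10}+\max\Big\{\kappa\eta,\ \eta-\frac{1-\kappa}4\Big\}\\
&=\frac\eta{10}+\kappa\eta+(1-\kappa)\Big(\eta-\frac14\Big)^+.
\end{align*}
Take expectations on the event $\{Y\le1\}$, outside which $\eta=0$. We get
$$
x^2+E[(\eta-x)^+]+\frac38Wx\ge\Lambda+\frac\ve{10},
$$
which implies (\ref{inside}).

\medskip
\noindent(ii) Let $x=-u$ with $0<u<1$. On $\{Y\le1\}$, we have $h(Z-u)\ge\eta+\theta u$. Thus,
$$
S(-u)\le1-\theta u^2-(\kappa w+\theta\alpha)u-\ve.
$$
Since $\kappa+(1-\kappa)\rho=\frac15(3+\rho^2+\rho^3)\ge\frac35$,
$$
\kappa w+\theta\alpha\ge\kappa(W_0-\Delta)+(1-\kappa)\rho W_0\ge\frac35(W_0-\Delta^+)\ge\frac35(W-\theta\ve-\Delta^+).
$$
Maximizing over $u$, and then using $\frac25\le\theta\le1$ and (\ref{cases}), we obtain
\begin{align*}
S(-u)+\frac35Wu&\le1-\ve+\frac9{100\,\theta}(\theta\ve+\Delta^+)^2\\
&\le1-\ve+\frac{\ve^2}{10}+\frac{\Delta^+(\ve+\Delta^+)}4\ \le\ 1-\ve+\frac{\ve^2}{10}+\frac{t\xi}4.
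\end{align*}
On the other hand, $(\eta-\frac14)^+\le\frac34\eta$, (\ref{par}) and $\rho\ge\ve$ give
$$
\ve-\Lambda\ge\frac{1-\kappa}4\,\ve\ge\frac\ve{10}+\frac{\ve^2}{10}.
$$
So (\ref{inside}) holds in this case too.

\medskip
\noindent{\it Step 3:} Let $M=\frac1w-\frac t4$, and note that $M\ge1$. We show that, for $K_0$-a.e. $y$,
\begin{equation}\label{rest}
E[G_yh(X)]+\frac W5P\{1\le X<1-y\}\le Mp.
\end{equation}

\noindent(i) Let $0\le y\le\tau$. The probability in (\ref{rest}) is then zero. We have $G_yh=0$ on $[1,\infty)$ and $G_yh\le1$ on $(-1,1)$. For $x\le-1$, we have $x+y\le\tau-1$, so $h(x+y)\ge L$ and $G_yh(x)\le0$. Hence the left side of (\ref{rest}) is at most $p$.

\medskip
\noindent(ii) Let $y=-z$ satisfy (\ref{orient}), so that $0<z\le\frac32$. Set
$$
g=P\{z-1<X<z+1\},\ \ \ \ p_1=P\{-1<X\le z-1\},
$$
$$
\ell=\frac{1+\theta-\sigma-k(z-1)}z.
$$
Then $0\le p_1\le p$, $g\le(1-\gamma z^2)p$ and $P\{1\le X<1+z\}=g-p+p_1$. The function $G_{-z}h(x)=\frac{h(x-z)-h(x)}z$ is at most $\ell$ on $(-1,z-1]$, at most $1$ on $(z-1,z+1)$, and zero elsewhere. So the left side of (\ref{rest}) is at most
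$$
\Big(1+\frac W5\Big)(1-\gamma z^2)p-\frac W5(p-p_1)+\ell p_1.
$$
This expression is affine in $p_1$, and it is at most $p$ when $p_1=0$. We are left with the endpoint $p_1=p$, that is, with the inequality
\begin{equation}\label{end}
\Big(1+\frac W5\Big)(1-\gamma z^2)+\ell\le M.
\end{equation}
Since $W\le2-\frac34w$, $\gamma z^2\le1$ and $\gamma\ge\frac4{9w}$, the first term is at most $\frac54+\frac{3t}{20}-\frac{5z^2}{9w}$. For $z\le1$, we have $\ell=\theta-\frac\sigma z$. For $z>1$, (\ref{par}) gives $\ell=\frac{z-1+\theta-\sigma}z\le1-\frac{3w}{4z}$. In the Appendix we check that
\begin{equation}\label{elem}
\frac54+\frac{3t}{20}-\frac{5z^2}{9w}+1-sw-\frac{3(1-s)w}{4z}\le M,\ \ \ \ z>0,\ \ 0\le s\le\frac35.
\end{equation}
Taking $s=\kappa$ if $z\le1$, and $s=0$ if $z>1$, we get (\ref{end}).

\medskip
\noindent{\it Step 4:} Integrate (\ref{rest}) with respect to $K_0$, which agrees with $K$ on $(-\infty,0)$. Inserting the result and (\ref{top}) into (\ref{stein}), we find that
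$$
WH\le\Big(1+\frac\xi w-\Lambda-\frac\ve{10}\Big)p.
$$
The proposition now follows from (\ref{Wlow}).\epf

\subsection{Proof of Proposition \ref{key}}

Set $A=1+\phi_1+\beta-\frac27w\Delta^+$. As $E[X]=0$, we have $D_+=D_-+m_--m_+$. Adding Propositions \ref{lower} and \ref{upper}, we get
\begin{equation}\label{sum}
\begin{split}
1-p\le{}&AD_-+\left(\phi_1+\beta+b_1(1-\alpha)\right)m_--(\phi_1+\beta)m_+\\
&+b_1C-b_1(t-\Delta)p.
\end{split}
\end{equation}

We compare these coefficients with those of $AH$. If $\Delta>0$, then $\beta=0$. Otherwise, $\beta\le b_1(r-\Delta)=b_1(\ve-\xi)$. In both cases $\beta\le b_1\alpha$. Also, $A\ge1+\phi_1-\frac27wt>1.57$. By (\ref{num}) and (\ref{num2}),
$$
\phi_1+\beta+b_1(1-\alpha)\le\phi_1+b_1\le\frac35A,\ \ \ \ b_1\le\frac A5,
$$
and $\phi_1+\beta\ge\frac38(1+\phi_1+\beta)\ge\frac38A$. Hence (\ref{sum}) implies $1-p\le AH-b_1(t-\Delta)p$. By Proposition \ref{moment} and (\ref{norm}), it follows that $p>0$ and
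\begin{equation}\label{final}
\frac1p\le\frac{e^{(1+w)/2}}w-\Big(\frac27-b_1\Big)\Delta^+-b_1\Delta^-+\frac\beta w-\frac AW\Big(r+\frac\ve{10}\Big).
\end{equation}

\noindent(i) Suppose that $w<1$. Then $r=0$, and the first term on the right is $1/F(v_*)$. If $\Delta<0$, then
$$
\Delta^-W\le(\ve-\xi)(w+\xi)=w\ve-\xi W_0\le w\ve.
$$
Thus $\beta/w\le0.155\,\ve/W$ whatever the sign of $\Delta$. Since $A>1.57$,
$$
\frac1p\le\frac1{F(v_*)}-\Big(\frac27-b_1\Big)\Delta^+-\frac{0.002\,\ve}W.
$$
As $b_1<\frac27$, we obtain $p\ge F(v_*)$. Equality requires $\ve=\Delta^+=0$, and then $\xi=0$.

\medskip
\noindent(ii) Suppose that $w=1$. Then $\Delta\le0$ and $W\le\frac54$. By (\ref{norm}), $\phi_1=e-2$, so $A\ge e-1$. From (\ref{final}) and $r\le\ve$, we get
$$
\frac1p\le e+b_1r-\frac45(e-1)\Big(r+\frac\ve{10}\Big)\le e-1.22\,r\le e\Big(1-\frac{4r}9\Big)\le\frac1{F(v_*)}.
$$
Since $\frac{4e}9<1.22$, equality throughout requires $r=0$. It then requires $\ve=0$, and so $\xi=0$ by (\ref{cases}).

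\medskip
In both cases, $p\ge F(v_*)\ge F(v)$. If $p=F(v)$, then $\ve=\xi=0$ and $v_*=v$. This means that $1\le Z\le2$ a.s. and $K_0=0$. Therefore $a=0$ and $y\,\nu(dy)$ is a probability measure on $[1,2]$. As $E[X]=0$, the variable $X+1$ is compound Poisson with L\'evy measure $\nu$.\epf

\section{Appendix}

\subsection{Proof of Lemma \ref{phi}}

Let $\Theta(u)=\exp\{w(1-u)+\frac t2(1-u^2)\}$, so that $\Theta'(u)=-(w+tu)\Theta(u)$. Integrating the derivatives of $u^{x+1}\Theta(u)$ and of $\Theta(u)$ over $[0,1]$, we get
$$
(1+x)\phi(x)-w\phi(x+1)-t\phi(x+2)=1,\ \ \ \ w\phi(0)+t\phi_1=e^{(1+w)/2}-1.
$$
The first identity is (\ref{rec}). At $x=0$ it reads $\phi(0)=1+\phi_1-tb_1$, and substituting this into the second identity gives (\ref{norm}).

On $[0,1]$, we have $1\le e^{(1-u^2)/2}\le\Theta(u)\le e^{1-u}$. Hence,
\begin{align*}
\phi_1&\ge\int_0^1ue^{(1-u^2)/2}du=\sqrt e-1,& b_1&\le\int_0^1u(1-u)e^{1-u}du=3-e,\\
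b_2&\ge\int_0^1u^2(1-u)\,du=\frac1{12},& b_1-b_2&\le\int_0^1u(1-u)^2e^{1-u}du=3e-8.
\end{align*}
This proves (\ref{num}). At $x=1$, (\ref{rec}) reads $\phi_1+b_1=1-tb_2$. Therefore,
\begin{align*}
3\Big(1+\phi_1-\frac27wt\Big)-5(\phi_1+b_1)&=1-3b_1+2tb_2-\frac67t(1-t)\\
&\ge0.15-\frac{29}{42}t+\frac67t^2.
\end{align*}
The last quadratic has negative discriminant, which proves (\ref{num2}).\epf

\subsection{Proof of inequality (\ref{elem})}

The left side of (\ref{elem}) is affine in $s$, so it suffices to take $s=0$ and $s=\frac35$. By the inequality of arithmetic and geometric means,
$$
\frac{5z^2}{9w}+2\cdot\frac{3(1-s)w}{8z}\ge\frac34\left(5(1-s)^2\right)^{1/3}w^{1/3}.
$$
The coefficient of $w^{1/3}$ exceeds $\frac54$ for $s=0$ and exceeds $0.69$ for $s=\frac35$. Note also that
$$
w^{1/3}=\Big(1+\frac tw\Big)^{-1/3}\ge1-\frac t{3w},\ \ \ \ M=1+\frac tw-\frac t4,\ \ \ \ \frac tw\ge t+t^2.
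$$

\noindent(i) For $s=0$, the left side of (\ref{elem}) is at most $1+\frac{3t}{20}+\frac{5t}{12w}$. Subtracting this from $M$ leaves $\frac{7t}{12w}-\frac{2t}5\ge0$.

\medskip
\noindent(ii) For $s=\frac35$, the left side is at most $0.96+0.75\,t+0.23\,\frac tw$. Subtracting this from $M$ leaves
$$
0.04-t+0.77\,\frac tw\ge0.04-0.23\,t+0.77\,t^2,
$$
which is positive because its discriminant is negative.\epf

\end{document}
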